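# A Tight Approximation Threshold for Dynamic Lot Sizing in General Networks of Fixed Depth, Assuming Unique Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the classical uncapacitated lot-sizing problem on an arbitrary acyclic supply network, with time-varying demand, no back orders, and nonnegative echelon holding costs. For every fixed number $k$ of echelons, random shift rounding of a linear program (LP) gives a $k$-approximation. Our main result is that, assuming the Unique Games Conjecture, it is NP-hard to achieve $k-\epsilon$ for any $k\ge2$ and $\epsilon>0$, even when all ordering and holding costs are constant over time. (A proof of the conjecture was released in 2026.) Under the same assumption, networks of unrestricted depth admit no constant approximation unless P = NP, although a factor of about 1.02 is attainable when demand is constant. Unconditionally, the worst-case integrality gap of the LP is exactly $k$. The lower bounds use general rational bill-of-materials coefficients and a very long horizon that depends only on $k$ and $\epsilon$.

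*Key words:* multiechelon lot sizing; approximation algorithms; hardness of approximation; linear programming

## 1. Introduction

A basic question in inventory theory is how well the orders of a supply network can be coordinated. For constant demand rates, Roundy (1986) showed that power-of-two policies come within about 2% of optimal on every acyclic network, however deep. For time-varying demand, Levi et al. (2008) gave a 1.8-approximation for the *one-warehouse multiretailer* (OWMR) problem, and asked whether their LP methods extend to more complicated models. We answer this question for general networks. Their method extends, with a guarantee equal to the number of echelons, and under the Unique Games Conjecture it is NP-hard to do better.

The model is as follows. The *stages* form an acyclic directed graph on a set $V$, and there are $T$ periods. Stage $v$ faces external demand $d_{vt}\ge0$ in period $t$. Each unit ordered at $v$ consumes $r_{uv}>0$ units from every supplier $u$ of $v$, that is, from every $u$ with an arc $(u,v)$. Orders arrive immediately and have no size limit, initial inventories are zero, and shortages are forbidden.

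An order at $v$ in period $t$ costs $K_{vt}\ge0$, and a unit held there at the end of the period costs $h_{vt}$. Throughout, we make the usual assumption that the *echelon holding costs* $e_{vt}=h_{vt}-\sum_u r_{uv}h_{ut}$ are nonnegative. The objective is to minimize total cost. The *depth*, or number of echelons, is the largest number of stages on a directed path. An instance is *stationary* if $K_{vt}$ and $h_{vt}$ do not depend on $t$; its demands may still vary.

Dynamic programming solves the single-stage problem (Wagner and Whitin 1958) and serial systems with demand at the last stage (Zangwill 1969). The general problem is NP-hard (Arkin et al. 1989). Levi et al. (2006) gave a 2-approximation for assembly systems of any depth, and Gayon et al. (2017) gave a combinatorial 2-approximation for the OWMR problem. For the related joint replenishment problem, Bienkowski et al. (2014) obtained 1.791, and Nonner and Souza (2009) proved APX-hardness of the version with deadlines. The closest work to ours is that of Stauffer (2018), who gave a $k$-approximation for $k$-echelon distribution trees with monotone holding costs. We know of no published result showing that the guarantee in our model must grow with the depth.

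We prove three theorems.

1. For fixed depth $k$ there is a deterministic $k$-approximation, even with time-dependent costs (Theorem 1).
2. The underlying LP has worst-case integrality gap exactly $k$, already on stationary instances (Theorem 2).
3. Assuming the Unique Games Conjecture, for each $k\ge2$ it is NP-hard to approximate stationary instances of depth $k$ within $k-\epsilon$ (Theorem 3).

The conjecture is due to Khot (2002), and a proof appears in a recent preprint (OpenAI 2026). We use only its statement and keep it as an explicit hypothesis. Granting that proof, Theorem 3 is unconditional.

Theorem 1 is a direct extension of Algorithm 2 of Levi et al. (2008). The main contribution is the lower bound, and the obstacle is stationarity. When ordering costs are stationary, an order can be moved to coincide with a supplier's order at no extra ordering cost. Both power-of-two policies and the "push" step of Levi et al. rely on this freedom. We remove its benefit by giving each stage many suppliers, whose calendars interleave with its own in many different ways. A coloring lemma, built on a distribution of Gravin et al. (2023), shows that no cheap schedule accommodates them all.

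To pass from an integrality gap to hardness, we adapt the method of Kumar et al. (2011), Svensson (2013), and especially Lee (2017). The cyclic alphabet with a special noise symbol comes from that line of work, and the analysis uses a theorem of Mossel (2010).

Section 2 expresses the holding cost in terms of paths, §3 gives the LP, and §4 rounds it. Section 5 proves the lower bounds, and §6 discusses their scope. The appendix applies the results to a single warehouse that carries many items.

## 2. The Holding-Cost Structure

Write $[m]=\{1,\dots,m\}$. A *schedule* specifies a set $S_v\subseteq[T]$ of order periods for each stage. A *route* is a directed path $P=(v_1,\dots,v_m)$ with $m\ge1$, and $r(P)$ is the product of its arc coefficients. We call $(P,t)$ a *demand pair* if $d_{v_mt}>0$.

A *chain* for $(P,t)$ is a sequence of periods $s_1\le\dots\le s_m\le t$. It is *open* if $s_j\in S_{v_j}$ for all $j$. Let $s_P(t)$ be the largest $s_1$ of an open chain, or $0$ if there is none. Finally, put $w^{Pt}_\tau=r(P)\,d_{v_mt}\,e_{v_1\tau}$.

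**Lemma 1.** *A schedule can meet all demands if and only if every demand pair has an open chain. In that case its minimum holding cost is*
$$\sum_{(P,t)}\ \sum_{\tau=s_P(t)}^{t-1}w^{Pt}_\tau. \tag{1}$$

*Proof.* Let $Q_v(\tau)$ and $D_v(\tau)$ be the cumulative order quantity and external demand at $v$ through period $\tau$. The inventory at $v$ is $Q_v(\tau)-D_v(\tau)-\sum_u r_{vu}Q_u(\tau)$. Hence the holding cost is
$$\sum_{\tau}\sum_v e_{v\tau}\Big(Q_v(\tau)-\sum_{P:\,v_1=v}r(P)D_{v_m}(\tau)\Big).$$
For $0\le\tau\le T$, let $\tau^+$ be the period just before the first order of $v$ after $\tau$, or $T$ if there is no such order. Then
$$Q_v(\tau)=Q_v(\tau^+)\ge D_v(\tau^+)+\sum_u r_{vu}Q_u(\tau^+).$$
Induction from the sinks gives
$$Q_v(\tau)\ge\sum_{P:\,v_1=v}\ \sum_{t:\,s_P(t)\le\tau}r(P)d_{v_mt}.$$
Taking $\tau=0$ shows that open chains are necessary. If they exist, the right-hand sides start at zero, increase only in order periods, and satisfy the recursion with equality. They therefore define a feasible plan, which is optimal because $e\ge0$. Its holding cost is (1). ∎

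Sections 3 and 4 use only the form (1) and the nonnegativity of the weights. In particular, the weights may differ from one demand to another, as the holding costs do in Levi et al. (2008).

## 3. A Linear Program

Let $y_{vs}$ indicate an order of $v$ in period $s$. Let $x^{Pt}_{\mathbf s}$ indicate that the demand pair $(P,t)$ uses the chain $\mathbf s=(s_1,\dots,s_m)$. Consider the relaxation
$$\text{minimize}\quad\sum_{v,s}K_{vs}y_{vs}+\sum_{(P,t)}\sum_{\mathbf s}x^{Pt}_{\mathbf s}\sum_{\tau=s_1}^{t-1}w^{Pt}_\tau \tag{LP}$$
subject to $x,y\ge0$ and
$$\sum_{\mathbf s}x^{Pt}_{\mathbf s}=1\qquad\text{for every }(P,t), \tag{2}$$
$$\sum_{\mathbf s:\,s_j=s}x^{Pt}_{\mathbf s}\le y_{v_js}\qquad\text{for every }(P,t),\ j,\ s. \tag{3}$$
A feasible schedule, together with its latest open chains, gives an integer solution of the same cost. For fixed depth $k$, the LP has polynomial size. Let $(x,y)$ be an optimal solution.

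## 4. The Random Shift Algorithm

We apply the random shift procedure of Levi et al. (2008) at every stage, with step $1/k$. Choose $\alpha$ uniformly from $(0,1/k]$, and call $\alpha,\alpha+1/k,\alpha+2/k,\dots$ the *shift points*. Put $Y_v(s)=\sum_{s'\le s}y_{vs'}$. Stage $v$ orders in period $s$ if $(Y_v(s-1),Y_v(s)]$ contains a shift point. This happens with probability at most $ky_{vs}$.

**Lemma 2.** *Let $(P,t)$ be a demand pair, let $0\le\tau<t$, and let $f=\sum_{\mathbf s:\,s_1>\tau}x^{Pt}_{\mathbf s}$. Then $\Pr(s_P(t)\le\tau)\le k(1-f)$. If $f=1$, then $s_P(t)>\tau$ for every $\alpha$.*

*Proof.* Set $\tau_0=\tau+1$. Let $\tau_j$ be the first order of $v_j$ in or after period $\tau_{j-1}$, or $T+1$ if there is none. The interval $(Y_{v_j}(\tau_{j-1}-1),Y_{v_j}(\tau_j-1)]$ contains no shift point, so its length is less than $1/k$. For $j=1$, its length is less than the distance $U$ from $Y_{v_1}(\tau)$ to the next larger shift point. Note that $U$ is uniform on $(0,1/k]$.

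Suppose that $s_P(t)\le\tau$, so that $\tau_m>t$. Every chain with $s_1>\tau$ then has a first index $j$ with $s_j<\tau_j$, and for this index $\tau_{j-1}\le s_j<\tau_j$. By (3), $f$ is at most the total length of the $m$ intervals. Hence $f<U+(k-1)/k$. This has probability at most $k(1-f)$, and is impossible if $f=1$. ∎

Taking $\tau=0$ shows that the schedule is always feasible. For $\tau\ge1$, the LP pays $(1-f)w^{Pt}_\tau$, and the schedule pays at most $k$ times this in expectation. The schedule changes only when $\alpha$ crosses one of the values $Y_v(s)$ modulo $1/k$, so we can try all possibilities and keep the cheapest.

**Theorem 1.** *For every fixed $k$, a deterministic polynomial-time algorithm finds a schedule of cost at most $k$ times the value of (LP), for every instance of depth at most $k$ with nonnegative echelon holding costs.*

Levi et al. note that time-dependent retailer ordering costs make their problem as hard as set cover. There is no conflict with Theorem 1, because their model also allows retailers that hold stock more cheaply than the warehouse.

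## 5. The Stationary Instances

Fix $k\ge2$ and an integer $N\ge2k^2$. We construct stationary instances whose optimal cost is at most $k(N+5)$ in one case and more than $k^2(N-k-4)$ in another.

Here is the idea. Each stage divides time into *cells*, and has a sequence of *targets* for the cost accumulated by its stock. Target $\sigma$ should be met within cells $\sigma,\dots,\sigma+N-1$. Ordering in every $N$th cell suffices, provided that the suppliers do the same in matching phases. The arcs transmit delay: if a supplier has used up $p$ of its $N$ cells, its customer starts $p$ cells late. When phases cannot be matched, the longest order-free runs of $k$ successive stages add up. Keeping their sum below $N$ takes about $k$ times as many orders.

### 5.1. The Template

Put $n=N^2$, $n'=n+N$, and $D=2n+2n'$. Let $\mathcal T$ be the set of increasing $D$-tuples from $[\Lambda]$, where $\Lambda$ is fixed in Lemma 4. The *template* has $k$ layers, each a copy of $\mathcal T$. The entries of a node $v$ are named, in increasing order,
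$$a^v_1,b^v_1,\dots,a^v_n,b^v_n,\quad c^v_1,o^v_1,\dots,c^v_{n'},o^v_{n'}.$$
The entries $a_\sigma,b_\sigma$ will define target $\sigma$. The entry $c_i$ will start cell $i$, and $o_i$ will be its intended order time. In layer 1 only, we ignore the first $2n$ entries and instead set $a^v_\sigma=c^v_\sigma$ and $b^v_\sigma=o^v_\sigma$.

Let $u$ and $v$ lie in layers $j-1$ and $j$. There is an arc $(u,v)$ with *label* $(\sigma',p,\sigma)\in[n]\times[N-1]\times[n]$ if
$$a^u_{\sigma'}<a^v_1\quad\text{and}\quad b^v_n<b^u_{\sigma'}, \tag{A1}$$
$$o^u_{\sigma'+p-1}<c^v_1\quad\text{and}\quad o^u_{n'}<o^v_{\sigma+p}, \tag{A2}$$
$$c^v_{\sigma+p}<c^u_{\sigma'+p}. \tag{A3}$$
Thus the order times of $u$ before its cell $\sigma'+p$ precede every cell of $v$, and its remaining order times lie inside cell $\sigma+p$ of $v$. The endpoints determine $\sigma'$ through (A1), and determine $\sigma'+p$ and $\sigma+p$ through (A2) and (A3). So each arc has exactly one label.

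**Lemma 3.** *For any $\sigma_1,\dots,\sigma_k\in[n]$ and $p_1,\dots,p_{k-1}\in[N-1]$, there are pairwise disjoint increasing real $D$-tuples $v_1,\dots,v_k$, with $v_j$ read as a node of layer $j$, such that each $(v_{j-1},v_j)$ satisfies (A1)–(A3) with label $(\sigma_{j-1},p_{j-1},\sigma_j)$.*

*Proof.* Choose $v_1$ arbitrarily. Given $u=v_{j-1}$ and the label $(\sigma',p,\sigma)$, build $v=v_j$ from unused real numbers. Place $a^v_1,\dots,b^v_n$ in $(a^u_{\sigma'},b^u_{\sigma'})$. Place the entries from $c^v_1$ through $c^v_{\sigma+p}$ in $(o^u_{\sigma'+p-1},c^u_{\sigma'+p})$. Place the remaining entries after $o^u_{n'}$. The tuple is increasing because $b^u_{\sigma'}\le o^u_{\sigma'+p-1}$, which holds in layer 1 as well since $p\ge1$. ∎

**The Weights.** A *color* is a pair $\kappa=(O,F)$ with $O\subseteq[n]$ and $F\subseteq[n]\times[N]$. Its *size* is $|\kappa|=|O|$. Let $\mathcal C$ be the set of colors, which does not depend on $\Lambda$. Later, $O$ will record the cells in which a stage orders, and $F$ will record its delays.

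We want weights on $\mathcal T$ under which colors of roughly average size occur in every relative position. Ramsey's theorem alone supplies every relative position, but gives no control of the size. We use the following result.

**Fact 1** (Gravin et al. 2023, Lemma 2.4). *For every integer $H$ and every $\epsilon_1>0$, there are an integer $\Lambda$ and a random sequence $\lambda_1<\dots<\lambda_H$ in $[\Lambda]$ with the following property. For all $I,I'\subseteq[H]$ of equal size, the distributions of $(\lambda_i)_{i\in I}$ and $(\lambda_i)_{i\in I'}$ are within total variation distance $\epsilon_1$.*

By a small perturbation, the probabilities may be taken to be rational.

**Lemma 4.** *There are $\Lambda$ and a rational probability distribution $\mu$ on $\mathcal T$ such that, for any colorings $\chi_1,\dots,\chi_k:\mathcal T\to\mathcal C$, some colors $\kappa_1,\dots,\kappa_k$ satisfy the following.*

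*(i) $\sum_j|\kappa_j|\le1+\sum_j\mathbb E_{v\sim\mu}|\chi_j(v)|$.*

*(ii) For every partition of $[kD]$ into sets $I_1,\dots,I_k$ of size $D$, there is an increasing sequence of $kD$ points of $[\Lambda]$ such that, for each $j$, the subsequence indexed by $I_j$ has color $\kappa_j$ under $\chi_j$.*

*Proof.* Identify the colors with $1,\dots,C$ in order of nondecreasing size. Choose an integer $J$ and $\epsilon_1>0$ so that
$$2^{kD}\,(2C/J+4C\epsilon_1)\le1/(k^2n).$$
Apply Fact 1 with $H=kD\,2^J$, and split $[H]$ into $kD$ consecutive *groups* of size $2^J$. Let $\mu$ be the distribution of the tuple formed by the first point of each of the first $D$ groups.

Fix one coloring $\chi$. A *box of width $M$* is a sequence $B=(B_1,\dots,B_D)$ of $M$-element subsets of $[H]$, each lying entirely before the next. Define the random variable
$$\mathrm{low}(B)=\min\{\chi(\lambda_{i_1},\dots,\lambda_{i_D}):i_1\in B_1,\dots,i_D\in B_D\}.$$
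For a set $I$ of $D$ groups, let $B(I,M)$ be the box consisting of the first $M$ indices of each. Let $I_0$ be the first $D$ groups, and put $\Phi(M)=\mathbb E\,\mathrm{low}(B(I_0,M))$. By Fact 1, every box $B$ of width $M$ satisfies
$$|\mathbb E\,\mathrm{low}(B)-\Phi(M)|\le C\epsilon_1.$$
Since $\Phi$ takes values in $[1,C]$, some $M\in\{1,2,4,\dots,2^{J-1}\}$ has $\Phi(M)-\Phi(2M)\le C/J$. Fix this $M$.

Call $I$ and $I'$ *adjacent* if, listed in increasing order, they differ in exactly one position. In that case one box $B$ of width $2M$ contains both $B(I,M)$ and $B(I',M)$: take their union in that position, and the first $2M$ indices of the group in every other position. The difference $\mathrm{low}(B(I,M))-\mathrm{low}(B)$ is a nonnegative integer with mean at most $C/J+2C\epsilon_1$, and the same is true for $I'$. Therefore
$$\Pr\big(\mathrm{low}(B(I,M))\ne\mathrm{low}(B(I',M))\big)\le2C/J+4C\epsilon_1.$$
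The adjacency graph is connected, since any $I$ can be turned into $I_0$ by moving its elements down, smallest first. A spanning tree has fewer than $2^{kD}$ edges. So, except with probability $1/(k^2n)$, the color $\mathrm{low}(B(I,M))$ is the same for all $I$.

Do this for each $\chi_j$, with its own width $M_j$, and let $\kappa_j=\mathrm{low}(B(I_0,M_j))$. With probability at least $1-1/(kn)$, all $k$ colorings have the property just proved. In that event (ii) holds: for each $j$, choose a tuple of color $\kappa_j$ from $B(I_j,M_j)$.

By the definition of $\mu$, we have $\mathbb E|\kappa_j|\le\mathbb E_\mu|\chi_j|$. Also, $0\le\sum_j|\kappa_j|\le kn$. Conditioning on the event therefore raises the mean of this sum by at most 1, so some outcome in the event satisfies (i). ∎

From now on $\Lambda$, $\mu$, and the template are fixed. They depend only on $k$ and $N$.

### 5.2. Lifts and Their Instances

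A *lift* replaces each template node by weighted copies. It consists of finite probability spaces $X,\Omega_1,\dots,\Omega_k$ with positive rational probabilities, and a coupling for each template arc. The elements of $X$ are called *blocks*. Write $Z_j=X\times\Omega_j$, with product measure $q_j$. For a template arc $e$ entering layer $j$, the coupling is a rational distribution $q_e$ on $Z_{j-1}\times Z_j$ with marginals $q_{j-1}$ and $q_j$.

**Aligned Lifts.** A lift is *$\zeta$-aligned* if there are maps $\psi_j:Z_j\to\mathbb Z_N\cup\{*\}$ with two properties. First, $q_j(\psi_j=*)\le1/N^2$ for each $j$. Second, for each arc $e$ with label $(\sigma',p,\sigma)$, a pair $(z',z)$ drawn from $q_e$ is *consistent* with probability at least $1-\zeta$. Consistency means that either $\psi_j(z)=*$, or neither value is $*$ and
$$\psi_j(z)-\sigma\equiv\psi_{j-1}(z')-\sigma'\pmod N.$$

**Mixing Lifts.** Put
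$$\theta=\frac1{N|\mathcal C|},\qquad\beta=\frac1{(N+1)(|\mathcal T||\mathcal C|)^k}.$$
A set $A\subseteq Z_j$ is *dense over* $X_0\subseteq X$ if $\{\omega:(x,\omega)\in A\}$ has probability at least $\theta$ for every $x\in X_0$. A lift is *$\gamma$-mixing* if $q_e(A'\times A)\ge\gamma$ whenever $e$ enters layer $j$, and $A'\subseteq Z_{j-1}$ and $A\subseteq Z_j$ are dense over a common set of probability at least $\beta$.

**Parameters.** Given a rational $\gamma\in(0,1]$, set $\Pi=2k^2N/(\beta\theta\gamma^{k-1})$. Let $\xi$ be the reciprocal of an integer, with
$$\xi\le\min\{\gamma^{k-1}/2,\ 1/(|\mathcal T|n\Pi)\}.$$
Define $\delta(0)=1$ and $\delta(\lambda)=\xi\,\delta(\lambda-1)^2$. Then
$$\delta(\lambda)/\delta(\lambda')\le\xi\,\delta(\lambda-1)\le\xi\qquad\text{whenever }\lambda'<\lambda. \tag{4}$$
The horizon is $T=1/\delta(\Lambda)$, and the point $\lambda\in[\Lambda]$ stands for the period $t(\lambda)=T(1-\delta(\lambda))$. These periods are strictly increasing integers in $[T]$. Finally, put $\zeta_0=1/(k|\mathcal T|n\Pi T)$. All these parameters depend only on $k$, $N$, and $\gamma$.

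**The Instance.** A lift defines the following stationary instance of depth at most $k$.

- For each template node $v$ in layer $j$ and each $z\in Z_j$, there is a stage $(v,z)$ with ordering cost $\mu(v)q_j(z)$.
- The echelon holding cost is $1/T$ in layer 1 and zero in the other layers.
- For each template arc $e=(u,v)$ with label $(\sigma',p,\sigma)$, put $\rho_e=\delta(a^v_\sigma)/\delta(a^u_{\sigma'})$. Whenever $q_e(z',z)>0$, stage $(u,z')$ supplies stage $(v,z)$ with coefficient $\rho_e\,q_e(z',z)/q_j(z)$.
- For each $\sigma\in[n]$, every stage $(v,z)$ in layer $k$ has demand $\Pi\,q_k(z)/\delta(a^v_\sigma)$ in period $t(o^v_{\sigma+N-1})$. There is no other demand.

By (A1) and (4),
$$\rho_e\le\xi\,\delta(a^v_\sigma-1)\le\xi, \tag{5}$$
$$\rho_e\,\delta(b^u_{\sigma'})\le\frac{\delta(b^u_{\sigma'})}{\delta(a^u_{\sigma'})}\le\xi\,\delta(b^u_{\sigma'}-1)\le\xi\,\delta(b^v_n). \tag{6}$$
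The coefficients entering $(v,z)$ along $e$ sum to $\rho_e$. At most $|\mathcal T|$ template arcs enter $v$, so all the coefficients entering a stage sum to at most $|\mathcal T|\xi\le1$.

**The Price Function.** Fix a schedule, and let $s$ be the last order of $(v,z)$ in or before period $t$. Define
$$\varphi_{vz}(t)=\begin{cases}(T-s)/T&\text{in layer 1},\\[2pt] \sum_{(u,z')}r_{(u,z'),(v,z)}\,\varphi_{uz'}(s)&\text{in the other layers}.\end{cases}$$
If there is no such order, set $\varphi_{vz}(t)=\infty$. By induction, each $\varphi_{vz}$ is nonincreasing.

At a demand of a feasible schedule, $\varphi_{vz}(t)=\sum_P r(P)(T-s_P(t))/T$, summed over the routes from layer 1 to $(v,z)$. By Lemma 1, the holding cost per unit of that demand is $\sum_P r(P)(t-s_P(t))/T$. Since $\sum_Pr(P)\le1$,
$$\varphi_{vz}(t)-\frac{T-t}{T}\ \le\ \text{holding cost per unit}\ \le\ \varphi_{vz}(t). \tag{7}$$

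### 5.3. The Cost of an Aligned Lift

**Lemma 5.** *The instance of a $\zeta_0$-aligned lift has a feasible schedule of cost at most $k(N+5)$.*

*Proof.* Every stage orders in period 1. This makes the schedule feasible and gives $\varphi\le1$ everywhere. In addition, stage $(v,z)$ of layer $j$ orders in the periods $t(o^v_i)$ with $i\equiv\psi_j(z)\pmod N$, or in all periods $t(o^v_i)$ if $\psi_j(z)=*$. The ordering cost of a layer is at most $1+n'/N+n'/N^2\le N+4$.

For $\sigma\in[n]$, let $W_z(\sigma)=(\psi_j(z)-\sigma)\bmod N$, and let $W_z(\sigma)=N-1$ if $\psi_j(z)=*$. The stage orders at index $\sigma+W_z(\sigma)$, and this index is nondecreasing in $\sigma$. A consistent pair on an arc labeled $(\sigma',p,\sigma)$ has $W_{z'}(\sigma')\le W_z(\sigma)$.

Set $\mathrm{err}(v,z)=0$ in layer 1. In the other layers, set
$$\mathrm{err}(v,z)=\sum_{(u,z')}r_{(u,z'),(v,z)}\big(\mathrm{err}(u,z')+\mathbf 1[(z',z)\text{ is inconsistent on }(u,v)]\big).$$
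The couplings have the prescribed marginals, and the values $\rho_e$ entering a node sum to at most 1. So, by induction, the $q_j$-average of $\mathrm{err}(v,\cdot)$ is at most $(j-1)\zeta_0$. We claim that for all $\sigma\in[n]$,
$$\varphi_{vz}\big(t(o^v_{\sigma+W_z(\sigma)})\big)\le\delta(b^v_\sigma)+\mathrm{err}(v,z). \tag{8}$$

In layer 1, the left side is at most $\delta(o^v_\sigma)=\delta(b^v_\sigma)$. In a later layer, let $s=t(o^v_{\sigma+W_z(\sigma)})$. Consider an entering template arc $e=(u,v)$ with label $(\sigma',p,\sigma'')$.

*Case I: $\sigma''>\sigma$.* By (5), the suppliers along $e$ contribute at most $\rho_e\le\xi\delta(b^v_\sigma)$ to $\varphi_{vz}(s)$.

*Case II: $\sigma''\le\sigma$.* Let $(u,z')$ be a consistent supplier, and write $W=W_{z'}(\sigma')$. If $W<p$, then (A2) gives $o^u_{\sigma'+W}<c^v_1$. If $W\ge p$, then $p\le W_z(\sigma'')$, and (A2) gives
$$o^u_{\sigma'+W}<o^v_{\sigma''+p}\le o^v_{\sigma''+W_z(\sigma'')}\le o^v_{\sigma+W_z(\sigma)}.$$
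In both cases $t(o^u_{\sigma'+W})<s$, so by induction $\varphi_{uz'}(s)\le\delta(b^u_{\sigma'})+\mathrm{err}(u,z')$. An inconsistent supplier has $\varphi_{uz'}(s)\le1$. By (6), the suppliers along $e$ contribute at most $\xi\delta(b^v_\sigma)$, plus their terms in $\mathrm{err}(v,z)$.

Summing over at most $|\mathcal T|$ arcs proves (8).

Since $W_z(\sigma)\le N-1$, the bound (8) also holds in the period of demand $\sigma$. By (4) and (7), and because $1/\delta(a^v_\sigma)\le T$, the holding cost is at most $|\mathcal T|n\Pi(\xi+k\zeta_0T)\le2$. The total cost is at most $k(N+4)+2\le k(N+5)$. ∎

### 5.4. The Cost of a Mixing Lift

**Lemma 6.** *In the instance of a $\gamma$-mixing lift, every feasible schedule costs more than $K^*=k^2(N-k-4)$.*

*Proof.* Suppose that some feasible schedule costs at most $K^*$. For $i\in[n]$, *cell $i$* of $v$ consists of the periods in $[t(c^v_i),t(c^v_{i+1}))$. Give each stage $(v,z)$ of layer $j$ the color $(O,F)$, where $O$ is the set of cells in which it orders, and
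$$F=\big\{(\sigma,p):\ \varphi_{vz}\big(t(c^v_{\sigma+p})-1\big)\ge\gamma^{j-1}\delta(a^v_\sigma)\big\}.$$

*Step 1: Cheap colors.* For a block $x$, let
$$\mathrm{cost}(x)=\sum_j\ \sum_{v\text{ in layer }j}\mu(v)\,\mathbb E_{\omega\in\Omega_j}|S_{(v,(x,\omega))}|.$$
The mean of $\mathrm{cost}(x)$ is the ordering cost of the schedule. By Markov's inequality, the blocks with $\mathrm{cost}(x)\le(1+1/N)K^*$ have probability at least $1/(N+1)$. Fix such a block $x$.

Call a color *popular* at $v$ if stage $(v,(x,\omega))$ has that color with probability at least $\theta$ over $\omega$. The popular colors have total probability at least $1-1/N$. For $v$ in layer $j$, let $\chi_j(v)$ be a popular color of smallest size. Then
$$\sum_j\mathbb E_\mu|\chi_j|\le\frac{N+1}{N-1}K^*\le K^*+2k^2.$$
Let $\kappa_j=(O_j,F_j)$ be the colors given by Lemma 4. Since $k+1\le k^2$,
$$\sum_j(|O_j|+1)\le K^*+3k^2=k^2(N-k-1)\le\frac{k^2(n-N)}{N+k}. \tag{9}$$

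*Step 2: Long runs without orders.* Let $G_j$ be the length of a longest run of consecutive indices in $\{N,\dots,n\}\setminus O_j$. Then $(|O_j|+1)(G_j+1)\ge n-N$. By (9), each $G_j+1\ge(N+k)/k^2>2$. By (9) and the inequality between the arithmetic and harmonic means,
$$\sum_j(G_j+1)\ge\frac{k^2(n-N)}{\sum_j(|O_j|+1)}\ge N+k.$$
We can therefore choose integers $0=p_0<p_1<\dots<p_k=N$ with $p_j-p_{j-1}\le G_j$. If the $j$th run starts at index $i_j$, put $\sigma_j=i_j-p_{j-1}\in[n]$. Then
$$O_j\cap\{\sigma_j+p_{j-1},\dots,\sigma_j+p_j-1\}=\emptyset. \tag{10}$$

*Step 3: A path that joins the runs.* Conditions (A1)–(A3) depend only on the relative order of the entries. So Lemmas 3 and 4(ii) give a template path $v_1,\dots,v_k$ with labels $(\sigma_{j-1},p_{j-1},\sigma_j)$, such that $\kappa_j$ is popular at $v_j$ for every $j$.

There are at most $(|\mathcal T||\mathcal C|)^k$ choices of path and colors, and the path determines its labels. Hence one choice serves all blocks in a set $X_0$ of probability at least $\beta$. Fix that choice, and let $A_j$ be the set of $z\in Z_j$ for which $(v_j,z)$ has color $\kappa_j$. Each $A_j$ is dense over $X_0$.

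*Step 4: The delays add up.* We show by induction that $(\sigma_j,p_j)\in F_j$. It suffices to check this for one stage $(v_j,z)$ with $z\in A_j$. Let $s$ be the last order of that stage before period $t(c^{v_j}_{\sigma_j+p_j})$. If there is none, the price is infinite and we are done. Otherwise, (10) gives
$$s<t(c^{v_j}_{\sigma_j+p_{j-1}}). \tag{11}$$
For $j=1$, the price is $(T-s)/T\ge\delta(c^{v_1}_{\sigma_1})=\delta(a^{v_1}_{\sigma_1})$, as required.

For $j>1$, let $e=(v_{j-1},v_j)$. Mixing gives $q_e(A_{j-1}\times A_j)\ge\gamma$, so we may choose $z\in A_j$ with $q_e(A_{j-1}\times\{z\})\ge\gamma q_j(z)$. By (11) and (A3), $s<t(c^{v_{j-1}}_{\sigma_{j-1}+p_{j-1}})$. By induction and monotonicity, every stage $(v_{j-1},z')$ with $z'\in A_{j-1}$ has price at least $\gamma^{j-2}\delta(a^{v_{j-1}}_{\sigma_{j-1}})$ in period $s$. Hence
$$\varphi_{v_jz}\big(t(c^{v_j}_{\sigma_j+p_j})-1\big)\ge\rho_e\,\gamma\cdot\gamma^{j-2}\delta(a^{v_{j-1}}_{\sigma_{j-1}})=\gamma^{j-1}\delta(a^{v_j}_{\sigma_j}).$$

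*Step 5: The holding cost.* Write $v=v_k$ and $\sigma=\sigma_k$. We have shown that $(\sigma,N)\in F_k$. The demand period $t=t(o^v_{\sigma+N-1})$ precedes $t(c^v_{\sigma+N})$, so $\varphi_{vz}(t)\ge\gamma^{k-1}\delta(a^v_\sigma)$ for all $z\in A_k$. By (4),
$$(T-t)/T=\delta(o^v_{\sigma+N-1})\le\xi\,\delta(a^v_\sigma)\le\tfrac12\gamma^{k-1}\delta(a^v_\sigma).$$
By (7), these demands incur a holding cost of at least
$$\tfrac12\gamma^{k-1}\Pi\,q_k(A_k)\ge\tfrac12\gamma^{k-1}\Pi\beta\theta=k^2N>K^*,$$
which is a contradiction. ∎

### 5.5. The Integrality Gap

Take $\gamma=1$. The *trivial lift*, in which every space is a single point, is 1-mixing. By Lemma 6, its instance has optimal cost greater than $k^2(N-k-4)$.

To bound its LP value, consider a second lift. Here $X$ is a single point, each $\Omega_j$ is $\mathbb Z_N$ with the uniform distribution, and an arc labeled $(\sigma',p,\sigma)$ couples $\omega'$ to $\omega'+\sigma-\sigma'$. This lift is 0-aligned, so Lemma 5 gives it a schedule of cost at most $k(N+5)$.

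We average this schedule over the copies. Let $y_{vs}$ be the fraction of the $N$ copies of $v$ that order in period $s$. Each route $P$ of the trivial instance has exactly $N$ copies in the second instance. They are disjoint, and each has the same value of $r(P)$ and a $1/N$ share of the demand. Let $x^{Pt}$ put weight $1/N$ on the latest open chain of each copy. This satisfies (2) and (3), and its objective value equals the cost of the schedule.

The gap is therefore at least $k(N-k-4)/(N+5)$. Letting $N$ grow and using Theorem 1, we obtain the following.

**Theorem 2.** *For every $k\ge2$, the supremum of the integrality gap of (LP), over instances of depth at most $k$ with nonnegative echelon holding costs, is exactly $k$. The supremum over stationary such instances is also $k$.*

### 5.6. Hardness of Approximation

A *unique game* is a bipartite graph in which each edge carries a permutation $\pi$ of $[R]$. An assignment of elements of $[R]$ to the vertices *satisfies* an edge if $\pi$ maps the element at its left end to the element at its right end. The *value* of the game is the largest fraction of edges that can be satisfied. The Unique Games Conjecture states that for every $\zeta\in(0,1/2)$ there is an $R$ for which it is NP-hard to distinguish value at least $1-\zeta$ from value at most $\zeta$.

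For a function $f$ on a product probability space, write $f=\sum_If_I$ for its Efron–Stein decomposition, and put
$$\mathrm{Inf}^{\le\Delta}_\ell(f)=\sum_{I\ni\ell,\ |I|\le\Delta}\|f_I\|_2^2.$$
If $f$ takes values in $[0,1]$, these influences sum over $\ell$ to at most $\Delta$.

**Fact 2** (Mossel 2010; see Theorem 2.1 and Lemma 3.2 in the arXiv version of Lee 2017). *Fix $\theta>0$ and a distribution on pairs from two finite sets, whose support is a connected bipartite graph. There are $\Gamma,\epsilon_2>0$ and an integer $\Delta$ such that the following holds for every $R$. Let $(\omega'_\ell,\omega_\ell)$, $\ell\in[R]$, be independent pairs from this distribution. If $f$ and $g$ take values in $[0,1]$, have means at least $\theta$, and satisfy $\min\{\mathrm{Inf}^{\le\Delta}_\ell(f),\mathrm{Inf}^{\le\Delta}_\ell(g)\}\le\epsilon_2$ for all $\ell$, then $\mathbb E[f(\omega')g(\omega)]\ge\Gamma$.*

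**The Lift of a Game.** Discard isolated vertices. Let $X$ be the set of right vertices, with probabilities proportional to their degrees. Put $\eta=1/(kN^2)$. Let $\Omega_j=(\mathbb Z_N\cup\{*\})^R$, where each coordinate is independently $*$ with probability $1-(1-\eta)^j$, and is otherwise uniform.

For a template arc $e$ entering layer $j$ with label $(\sigma',p,\sigma)$, sample $((x',\omega'),(x,\omega))$ from $q_e$ as follows.

1. Choose a uniform edge of the game. Then choose a uniform edge with the same left end. Let $x',x$ be their right ends and $\pi',\pi$ their permutations.
2. Draw $\omega'$ from $\Omega_{j-1}$.
3. Independently for each $\ell\in[R]$, do the following. If $\omega'_{\pi'(\ell)}=*$, set $\omega_{\pi(\ell)}=*$. Otherwise set $\omega_{\pi(\ell)}=*$ with probability $\eta$, and $\omega_{\pi(\ell)}=\omega'_{\pi'(\ell)}+\sigma-\sigma'$ with probability $1-\eta$.

Each of the two edges is uniformly distributed. Given the edges, $\omega'$ and $\omega$ have the distributions of $\Omega_{j-1}$ and $\Omega_j$. So $q_e$ has the required marginals.

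The distribution of one coordinate pair in step 3 has connected support, because every symbol can be followed by $*$. At most $kN$ such distributions occur. Fix constants $\Gamma,\epsilon_2,\Delta$ that satisfy Fact 2 for all of them, and fix a positive rational $\gamma\le\beta^2\Gamma/2$. These constants depend only on $k$ and $N$, and not on the game.

**Lemma 7.** *Let $\zeta\le\frac12(\beta\epsilon_2/\Delta)^2$. If the game has value at least $1-\zeta$, its lift is $2\zeta$-aligned. If the game has value at most $\zeta$, its lift is $\gamma$-mixing.*

*Proof.* In the first case, take an optimal assignment, and let $\psi_j(x,\omega)$ be the coordinate of $\omega$ assigned to $x$. It equals $*$ with probability at most $k\eta=1/N^2$. A sampled pair is consistent whenever both sampled edges are satisfied, which has probability at least $1-2\zeta$.

In the second case, let $A'$ and $A$ be dense over a set $X_0$ of probability at least $\beta$. Let $f_x$ and $g_x$ be the indicator functions of $\{\omega:(x,\omega)\in A'\}$ and $\{\omega:(x,\omega)\in A\}$. Let $L'(x)$ and $L(x)$ be the sets of coordinates with $\mathrm{Inf}^{\le\Delta}>\epsilon_2$ for $f_x$ and $g_x$, respectively. Each has at most $\Delta/\epsilon_2$ elements. Call the two edges of step 1 *matched* if some $\ell$ has $\pi'(\ell)\in L'(x')$ and $\pi(\ell)\in L(x)$.

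Consider the following random assignment. Each right vertex $x$ takes a random element of $L(x)$. Each left vertex picks a random incident edge, with right end $x'$ and permutation $\pi'$, and takes the preimage under $\pi'$ of a random element of $L'(x')$. Where a list is empty, the choice is arbitrary. The expected fraction of satisfied edges is at least $(\epsilon_2/\Delta)^2\Pr(\text{matched})$. Hence $\Pr(\text{matched})\le\beta^2/2$.

Given the common left end, $x'$ and $x$ are independent and identically distributed. By the Cauchy–Schwarz inequality, both lie in $X_0$ with probability at least $\beta^2$. So with probability at least $\beta^2/2$, both lie in $X_0$ and the edges are unmatched. For each such pair of edges, Fact 2 gives $\mathbb E[f_{x'}(\omega')g_x(\omega)]\ge\Gamma$. Thus $q_e(A'\times A)\ge\beta^2\Gamma/2\ge\gamma$. ∎

We now combine the lemmas. Given $k$ and $\epsilon$, choose the constants in the following order.

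1. Choose $N\ge2k^2$ with $k(N-k-4)/(N+5)>k-\epsilon$. This fixes the template and $\gamma$.
2. Choose $\Pi,\xi,T,\zeta_0$ as in §5.2.
3. Choose $\zeta\le\zeta_0/2$ small enough for Lemma 7, and take $R$ from the conjecture.

The instance of a game has $k|\mathcal T|(N+1)^R|X|$ stages, and can be written down in polynomial time. By Lemmas 5–7, its optimal cost is at most $k(N+5)$ if the game has value at least $1-\zeta$. Its optimal cost exceeds $k^2(N-k-4)$ if the game has value at most $\zeta$. This proves our main result.

**Theorem 3.** *Assume the Unique Games Conjecture. For every fixed $k\ge2$ and $\epsilon>0$, it is NP-hard to approximate the lot-sizing problem on acyclic networks of depth at most $k$ within a factor of $k-\epsilon$. This holds for stationary instances with rational arc coefficients, nonnegative echelon holding costs, demand only in the last echelon, and a horizon that depends only on $k$ and $\epsilon$.*

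Since $k$ is arbitrary, we also obtain the following.

**Corollary 1.** *Assume the Unique Games Conjecture and P ≠ NP. Then lot sizing on general acyclic networks has no polynomial-time constant approximation algorithm, even with stationary costs.*

## 6. Conclusions

For general networks of fixed depth $k$ with nonnegative echelon holding costs, the random shift attains the integrality gap of the natural LP. Under the Unique Games Conjecture, it also attains the best guarantee possible in polynomial time unless P = NP. Making the costs stationary changes neither conclusion. Roundy's depth-independent guarantee therefore relies on constant demand, and stationary costs cannot replace that assumption.

The lower bounds have limits. Our instances combine assembly with distribution, so they say nothing about trees. Their horizon is a tower of exponentials, and their demands and arc coefficients span a very wide range. They do not exclude much better guarantees for moderate horizons or for data of bounded variation. On the algorithmic side, (LP) grows exponentially with $k$. It would be interesting to obtain the factor $k$ in polynomial time when the depth is part of the input.

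## Appendix. One Warehouse with Many Items

Consider a warehouse that carries several items. It pays $K_{ut}$ to order item $u$ in period $t$. Retailer $i$ pays $K_{it}$ for an order, whichever items the order contains, and has demand $d_{uit}$ for item $u$. The holding costs at the warehouse and the retailers satisfy $0\le h^0_{ut}\le h^i_{ut}$.

Suppose that a unit of item $u$ is bought in period $s_1$, shipped in period $s_2$, and used by retailer $i$ in period $t$. Its holding cost is
$$\sum_{\tau=s_1}^{t-1}h^0_{u\tau}+\sum_{\tau=s_2}^{t-1}(h^i_{u\tau}-h^0_{u\tau}).$$
The latest open chain minimizes both terms. So the holding cost has the form (1), with routes $(u,i)$ and $(i)$ and nonnegative weights, and §4 applies with $k=2$.

Conversely, take an instance from §5 with $k=2$. Regard the stages of layer 1 as items and those of layer 2 as retailers. Set $h^0_{ut}=h^i_{ut}=1/T$ and $d_{uit}=r_{ui}d_{it}$, where $r_{ui}=0$ if there is no arc. Add one item with no costs and with demands $d_{it}$, so that a retailer without suppliers must still order. Apart from the free orders of this item, the two instances have the same feasible schedules and the same costs.

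**Theorem 4.** *The multi-item OWMR problem above, in which no retailer holds an item more cheaply than the warehouse, has a deterministic 2-approximation. Assuming the Unique Games Conjecture, it is NP-hard to approximate within $2-\epsilon$ for every $\epsilon>0$, even with stationary costs.*
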